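# On the Memory Required to Stabilize Approximate Value Iteration with Policy-Dependent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate value iteration fits each dynamic programming update by weighted least squares with $K$ basis functions. De Farias and Van Roy obtained a fixed point by letting the weights follow the current softmax policy. We determine how far this device can go toward keeping the iterates bounded, over all finite problems with discount factor $\alpha$ and any number of actions. Their weights can cause divergence for every $\alpha$, even with $K=2$. For the best time-invariant function of the current policy, the critical discount factor is of order $K^{-1/4}$, against $K^{-1/2}$ for constant weights. We then allow the weights to depend arbitrarily on the problem, the iteration number, and the last $L$ policies, but not otherwise on the iterates. Boundedness can always be secured if $K\alpha^{2L+2}<1$. For large $K$, it cannot always be secured if $K\alpha^{2L+2}\ge (L+1)(\ln K)^{10}$. For fixed $\alpha$, the worst-case number of policies that must be remembered is therefore asymptotic to $\ln K/(2\ln(1/\alpha))$.

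Key Words: Dynamic programming, reinforcement learning, value iteration, weighted least squares, optimal design.

# 1 Introduction

Approximate value iteration alternates a dynamic programming update with a least-squares projection onto the span of $K$ basis functions. With poorly chosen regression weights, its iterates can be unbounded (Refs. [1, 2]). When there is only one policy, weighting by its invariant distribution removes the difficulty (Ref. [3]). For controlled problems, de Farias and Van Roy (Ref. [1]) weight each regression by the invariant distribution of a softmax policy derived from the current iterate. They prove that the resulting operator has a fixed point, and they ask whether the iteration converges.

Section 3 shows that it can diverge at every discount factor. This leaves open whether some other way of adapting the weights to the policy would keep the iterates bounded. We study this question for all rules that compute weights from the iteration number and the last $L$ policies. A rule may be designed with full knowledge of the problem and the basis functions.

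The answer is governed by $K\alpha^{2L+2}$. Section 4 constructs a rule with bounded iterates whenever this quantity is below one. Section 5 gives a problem that defeats every time-invariant rule once it reaches $10^4(L+1)$. Section 6 defeats time-varying rules as well, for large $K$ and at the cost of a power of $\ln K$. In these two lower bounds, the number of actions grows with $K$, and the divergent initial function depends on the rule.

The best earlier guarantee that we know of in terms of $K$ and $\alpha$ alone comes from optimal design (Refs. [4, 5]). Constant weights can limit the error amplification of a regression to $\sqrt K$, which gives a contraction when $\alpha<K^{-1/2}$. Lim and Lee (Ref. [6]) give problem-dependent conditions for convergence, together with examples separating approximate value iteration from Q-learning. Van der Laan and Kallus (Ref. [7]) use occupancy weights of the current soft policy. Assuming that the solution is representable, they prove local convergence, and global convergence under temperature annealing.

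On the negative side, Zanette (Ref. [8]) proves information-theoretic lower bounds for every sampling distribution chosen before the problem is identified. Our lower bounds concern one algorithm, but they apply to weights that are tailored to the problem and adapt during the run. They borrow from Du et al. (Ref. [9]) and Ref. [5] the use of nearly orthogonal feature vectors to hide a distinguished state.

# 2 Approximate Value Iteration and Weighting Rules

We adopt the setting of Ref. [1]. A controlled Markov chain has a finite state set $\mathcal S$, finite action sets $\mathcal A_x$, rewards $g_a(x)$, transition rows $P_a(x)$, and a discount factor $\alpha\in(0,1)$. A randomized policy $\mu$ has reward vector $g_\mu$ and transition matrix $P_\mu$. Every $P_\mu$ is assumed irreducible and aperiodic, with invariant distribution $\pi_\mu$.

A *problem* is such a chain together with an $|\mathcal S|\times K$ matrix $\Phi$ of rank $K$. Its rows are $\phi(x)'$ and its column space is $V$. For a strictly positive vector $w$, let $\Pi_w$ be the orthogonal projection onto $V$ in the norm $\|J\|_w^2=\sum_xw(x)J(x)^2$.

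Fix any $\delta>0$. The $\delta$-greedy policy for $J$ and the associated operator are
$$
\mu^\delta_J(x,a)\propto\exp\big[(g_a(x)+\alpha P_a(x)J)/\delta\big],\qquad
T_\delta J=g_{\mu_J^\delta}+\alpha P_{\mu_J^\delta}J .
$$
Let $T$ be the ordinary dynamic programming operator. If each state has at most $m$ actions, Lemma 4.1 of Ref. [1] gives
$$
\|T_\delta J-TJ\|_\infty\le\delta(m-1)/e\quad\text{for all }J. \tag{1}
$$

**Definition 2.1** *A weighting rule with memory $L\ge0$ is a sequence of maps $\omega_k$ from $L$-tuples of policies to strictly positive vectors. From $J_0\in V$, it generates*
$$
\mu_k=\mu^\delta_{J_k},\qquad w_k=\omega_k(\mu_k,\ldots,\mu_{k-L+1}),\qquad J_{k+1}=\Pi_{w_k}T_\delta J_k .
$$
*For $k<0$, we take $\mu_k$ to be the uniformly random policy $\bar\mu$. The rule is stationary if $\omega_k$ does not depend on $k$. It is stable if the iterates are bounded for every $J_0\in V$.*

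The maps $\omega_k$ may depend on the problem and on $\delta$, and they need not be continuous. Constant weights are the stationary rules with memory zero. The operator $H_\delta$ of Ref. [1] corresponds to the stationary rule $\omega(\mu)=\pi_\mu$, which has memory one. Discounted occupancy weights of the current policy also have memory one.

We say that the iterates *diverge geometrically* if $\limsup_k\|J_k\|_\infty^{1/k}>1$.

# 3 On the Instability of Invariant-Distribution Weights

The following example works for every $\alpha\in(0,1)$ and $\delta>0$.

**Example 3.1** Let $B=4/\alpha$ and $\epsilon=1/(4B^2)$. There are five states $0,\ldots,4$, and all rewards are zero. The transitions $1\to2\to0$ and $3\to4\to0$ are deterministic. State 0 has two actions, each of which stays at 0 with probability $1/2$. Conditional on leaving, the first action enters states 1 and 3 with probabilities $1-\epsilon$ and $\epsilon$. The second reverses these probabilities. Let
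$$
\Phi r=-(0,\;r_1,\;Br_2,\;r_2,\;Br_1)'.
$$

Let $p$ be the conditional probability of entering state 1 under the $\delta$-greedy policy. The invariant weights of states $1,2,3,4$ are proportional to $p,p,1-p,1-p$. Hence $H_\delta\Phi r=\Phi r^+$, where
$$
r_1^+=\frac{4p}{p+(1-p)B^2}\,r_2,\qquad r_2^+=\frac{4(1-p)}{1-p+pB^2}\,r_1 .
$$
As $r_2-r_1\to\infty$, we have $p\to1-\epsilon$. So there is $c_0>0$ such that $r_2>\max\{c_0,2|r_1|\}$ implies $(1-p)B^2\le1/2\le p$. In this region, $r_1^+\ge2r_2$ and $|r_2^+|\le|r_1|$. Thus $r^+$ lies in the corresponding region with the coordinates exchanged. By symmetry, the iterates diverge geometrically from an open set.

Temporal-difference learning behaves differently on this problem. Its differential equation is $\dot r=\Phi'\operatorname{diag}(\pi_\mu)(\alpha P_\mu-I)\Phi r$, with $\mu=\mu^\delta_{\Phi r}$. Since $\|P_\mu\|_{\pi_\mu}\le1$ (Ref. [3]), we have $r'\dot r\le-(1-\alpha)\|\Phi r\|_{\pi_\mu}^2$. The entries of $\pi_\mu$ are bounded away from zero, so every solution converges to the optimal value function, which is zero.

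# 4 Existence of Stable Rules

The first theorem of this section shows that each remembered policy enlarges the range of discount factors that can be handled. The second gives a rule of the same form as that of Ref. [1], with both a fixed point and bounded iterates.

**Theorem 4.1** *If $K\alpha^{2L+2}<1$, then every problem with $K$ basis functions has a stable rule with memory $L$.*

**Theorem 4.2** *If $\alpha\le\frac12K^{-1/4}$, then every problem with $K$ basis functions has a stable, continuous, stationary rule $\omega$ with memory one, for which $J\mapsto\Pi_{\omega(\mu_J^\delta)}T_\delta J$ has a fixed point.*

## 4.1 Preliminary Lemmas

For a matrix $U$ with rows indexed by states, let $|U|$ be the largest Euclidean norm of a row. Then $\|Ur\|_\infty\le|U|\,\|r\|_2$ and $|P_\mu U|\le|U|$.

**Lemma 4.1** *For every $K'>K$, there are a strictly positive probability vector $\nu$ and a basis $\Phi$ of $V$ with $|\Phi|\le1$ such that the following holds. If $\epsilon>0$, $w\ge\epsilon\nu$ is a probability vector, and $\Pi_wJ=\Phi r$, then*
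$$
\|r\|_2\le\sqrt{K'/\epsilon}\;\|J\|_\infty .
$$

**Proof:** Write $\Sigma_\nu=\sum_x\nu(x)\phi(x)\phi(x)'$. The Kiefer–Wolfowitz theorem (Ref. [4]) provides a probability vector with $\Sigma_\nu$ nonsingular and $\max_x\phi(x)'\Sigma_\nu^{-1}\phi(x)=K$. Mixing in a little of the uniform distribution makes $\nu$ positive and keeps this maximum below $K'$. Change basis so that $\Sigma_\nu=I/K'$. Then $|\Phi|\le1$, and
$$
\|r\|_2^2=K'\|\Phi r\|_\nu^2\le(K'/\epsilon)\|\Pi_wJ\|_w^2\le(K'/\epsilon)\|J\|_\infty^2 .
$$
**q.e.d.**

The next lemma controls the regression of a whole ellipsoid of functions at once, at almost no cost. It is in the spirit of the classical representation of uniform approximations as weighted least-squares fits (Ref. [10]).

**Lemma 4.2** *For every matrix $U$ and $\epsilon\in(0,1)$, there is a probability vector $w\ge\epsilon\nu$ with $|\Pi_wU|\le(1-\epsilon)^{-1/2}|U|$.*

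**Proof:** For a probability vector $\lambda$, put $w_\lambda=\epsilon\nu+(1-\epsilon)\lambda$. Let $c_\lambda(x)$ be the squared norm of row $x$ of $\Pi_{w_\lambda}U$, which is continuous in $\lambda$. Assign to $\lambda$ the set of probability vectors supported on the maximizers of $c_\lambda$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $\lambda$. With $w=w_\lambda$, nonexpansiveness of $\Pi_w$ on each column yields
$$
(1-\epsilon)|\Pi_wU|^2\le\sum_xw(x)c_\lambda(x)\le\sum_xw(x)\|U(x)\|_2^2\le|U|^2 .
$$
**q.e.d.**

## 4.2 Main Analysis

**Proof of Theorem 4.1:** Choose $K'>K$ and $\epsilon\in(0,1)$ so that
$$
\beta=\alpha^{L+1}(1-\epsilon)^{-L/2}\sqrt{K'}<1,
$$
and take $\nu$ and $\Phi$ from Lemma 4.1. When $k$ is a multiple of $L+1$, set $w_k=\nu$ and $U_0=\Phi$. For $j=1,\ldots,L$, let $w_{k+j}$ be a vector supplied by Lemma 4.2 for the matrix $P_{\mu_{k+j}}U_{j-1}$, and set
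$$
U_j=\Pi_{w_{k+j}}P_{\mu_{k+j}}U_{j-1}.
$$
The vector $w_{k+j}$ is determined by $j$ and $\mu_{k+1},\ldots,\mu_{k+j}$. The rule therefore has memory $L$, and $|U_L|\le(1-\epsilon)^{-L/2}$.

Write $\Pi_\nu P_{\mu_k}J_k=\Phi r$, so that $\|r\|_2\le\sqrt{K'}\|J_k\|_\infty$. Expanding the $L+1$ updates gives
$$
J_{k+L+1}=\alpha^{L+1}U_Lr+R_k,
$$
where $R_k$ collects the reward terms. Each projection used has supremum operator norm at most $\sqrt{K'/\epsilon}$, so $\|R_k\|_\infty$ is at most a constant $R$. Hence $\|J_{k+L+1}\|_\infty\le\beta\|J_k\|_\infty+R$. The same bound on the projections controls the intermediate iterates. **q.e.d.**

To dispense with the iteration counter when $L=1$, we make a single weight vector serve both purposes.

**Proof of Theorem 4.2:** Since $(1+\sqrt3)\sqrt2<4$, we can choose $K'>K$ and $\beta\in(0,1)$ with $\beta^2=\alpha^2(1+\sqrt3)\sqrt{2K'}$. Take $\nu$ and $\Phi$ from Lemma 4.1, and put $\tau=1/|\mathcal S|$. For a policy $\mu$ and a $K\times K$ matrix $M$, let $c_M(x)$ be the squared norm of row $x$ of $P_\mu\Phi-\Phi M$. Define
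$$
\Psi_\mu(M)=\sum_x\nu(x)c_M(x)+\tau\ln\sum_xe^{c_M(x)/\tau}.
$$
This function is jointly continuous, and it is strongly convex in $M$ uniformly in $\mu$. Its minimizer $M_\mu$ is therefore unique and continuous in $\mu$.

Let $\lambda_\mu$ be the probability vector proportional to $e^{c_{M_\mu}(x)/\tau}$, and set $\omega(\mu)=(\nu+\lambda_\mu)/2$. The condition $\nabla\Psi_\mu(M_\mu)=0$ is the system of normal equations for these weights. Thus $\Pi_{\omega(\mu)}P_\mu\Phi=\Phi M_\mu$. Moreover,
$$
\max_xc_{M_\mu}(x)\le\Psi_\mu(M_\mu)\le\Psi_\mu(0)\le3,
$$
so $|\Phi M_\mu|\le1+\sqrt3$.

Put $A_\mu=\alpha\Pi_{\omega(\mu)}P_\mu$. By Lemma 4.1, $A_\mu J=\alpha\Phi r$ with $\|r\|_2\le\sqrt{2K'}\|J\|_\infty$. For any second policy $\hat\mu$,
$$
\|A_{\hat\mu}A_\mu J\|_\infty=\alpha^2\|\Phi M_{\hat\mu}r\|_\infty\le\beta^2\|J\|_\infty .
$$
Define the norm $\|J\|_*=\max\{\|J\|_\infty,\ \beta^{-1}\sup_\mu\|A_\mu J\|_\infty\}$. The last inequality gives $\|A_\mu J\|_*\le\beta\|J\|_*$ for every $\mu$. Hence $\|J_{k+1}\|_*\le\beta\|J_k\|_*+R$ for a constant $R$, and the rule is stable. The iteration is continuous and maps the ball of radius $R/(1-\beta)$ in $V$ into itself. Brouwer's theorem gives a fixed point. **q.e.d.**

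# 5 Nonexistence of Stable Stationary Rules

**Theorem 5.1** *Suppose that $K\alpha^{2L+2}\ge10^4(L+1)$. There is a problem with zero rewards and at most $K$ basis functions, all with values in $\{0,1\}$, on which every stationary rule with memory $L$ diverges geometrically from some $J_0$. If the rule is continuous at $(\bar\mu,\ldots,\bar\mu)$, it does so from a nonempty open subset of $V$.*

The proof uses a delay to conceal the iterate from the rule at the one step where the weights matter. At that step, the regression amplifies a function associated with a state of small weight.

## 5.1 Preliminary Lemmas

Let $Y$ be a finite set and $W$ a subspace of $\Re^Y$. Let $p_1,\ldots,p_m$ be nonnegative $Y\times Y$ matrices with row sums less than one, and define
$$
(Gv)(x)=\max_a(p_av)(x).
$$
The *delayed problem* for these data has zero rewards, a state $o$, and layers $0,\ldots,L$, each a copy of $Y$. Its transitions are as follows.

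- From $x$ in layer 0, action $a$ leads to $y$ in layer $L$ with probability $p_a(x,y)$, and to $o$ with the remaining probability.
- From $x$ in layer $j\ge1$, the only action leads to $x$ in layer $j-1$.
- From $o$, the only action leads to a uniformly random state, possibly $o$ itself.

Every policy gives an irreducible aperiodic chain. Let $V$ consist of the functions that vanish at $o$ and whose restriction to layer $L$ lies in $W$. Then $\dim V\le(L+1)|Y|$.

A weighted projection onto $V$ leaves layers $0,\ldots,L-1$ unchanged. On layer $L$, it is the weighted projection onto $W$, which we also denote by $\Pi_w$. A theorem of Stewart and Todd (Refs. [11, 12]) states that the projections onto a fixed subspace are bounded uniformly over all positive weights. Thus
$$
\Lambda=\sup_{w>0}\|\Pi_w\|_\infty<\infty .
$$

For $J\in V$, the policy $\mu_J^\delta$ depends only on the restriction $v$ of $J$ to layer $L$. It is continuous in $v$ and equals $\bar\mu$ at $v=0$. Let $p(v)$ be the corresponding row-by-row mixture of the $p_a$. Put $\bar\alpha=\alpha^{L+1}$, $b=\delta m$, and $F(v)=\bar\alpha\,p(v)v$. Then $F$ is continuous, and by (1) and the continuity of $p(\cdot)$,
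$$
\|F(v)-\bar\alpha Gv\|_\infty\le b,\qquad F(v)=\bar\alpha\,p(0)v+o(\|v\|_\infty)\ \text{ as }v\to0. \tag{2}
$$

**Lemma 5.1** *Given a rule with memory $L$, let $w^j=\omega_{j(L+1)-1}(\bar\mu,\ldots,\bar\mu)$ for $j\ge1$. If $J_0\in V$ vanishes outside layer $L$, then the restrictions $v^j$ of $J_{j(L+1)}$ to that layer satisfy*
$$
v^j=\Pi_{w^j}F(v^{j-1}).
$$

**Proof:** For arbitrary $J_0\in V$, let $v_k$ be the restriction of $J_k$ to layer $L$. Following the layers gives
$$
v_{k+L+1}=\Pi_{w_{k+L}}F(v_k)\quad(k\ge0),\qquad
v_k=\alpha^k\Pi_{w_{k-1}}\big(J_0|_{\text{layer }L-k}\big)\quad(1\le k\le L). \tag{3}
$$
Under the hypothesis, $v_k=0$ and $\mu_k=\bar\mu$ whenever $L+1$ does not divide $k$. All $L$ policies seen at iteration $j(L+1)-1$ are of this kind. **q.e.d.**

Let $e_y$ denote the indicator function of a point $y$.

**Lemma 5.2** *Let $\Pi_w$ project onto a subspace $W$ of functions on a finite set. Let $\kappa\ge1$ and $A=\{z:\kappa w(z)\ge w(y)\}$. If $\|h\|_\infty^2\le\theta\sum_{z\in A}h(z)^2$ for all $h\in W$, then $\|\Pi_we_y\|_\infty\le\kappa\theta$.*

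**Proof:** For $h=\Pi_we_y$, orthogonality gives $\sum_zw(z)h(z)^2=w(y)h(y)$. Hence $\sum_{z\in A}h(z)^2\le\kappa\|h\|_\infty$, and $\|h\|_\infty^2\le\kappa\theta\|h\|_\infty$. **q.e.d.**

## 5.2 Main Analysis

Let $t=\max\{10,\lfloor4/\bar\alpha\rfloor+1\}$, so that $4<\bar\alpha t\le10$. Choose a prime $q$ with $5t\le q\le10t$, and let $Y=\mathbb F_q^2$. Select $t$ directions in this plane, and let $W$ be spanned by the indicators of all lines in those directions. Then $W$ contains the constant function $\mathbf 1$, and $\dim W\le tq$.

Let $f_y\in W$ be the sum of the indicators of the $t$ selected lines through $y$. It equals $t$ at $y$, and 0 or 1 elsewhere. Define
$$
u_y=\tfrac13\big(\mathbf 1+f_y-(t-1)e_y\big), \tag{4}
$$
which takes values in $\{1/3,2/3\}$. We use the delayed problem with one action for each $y\in Y$, where $(p_yv)(z)=u_y(z)v(y)$. Its space $V$ has a basis of indicator functions, and
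$$
\dim V\le(L+1)q^2\le10^4(L+1)/\bar\alpha^2\le K .
$$

For $y\in Y$, let
$$
\mathcal C_y=\{v\in W:\ v(y)>36\Lambda b/\bar\alpha,\ \ v(z)<v(y)/2\ \text{ for all }z\ne y\}.
$$
This set is open in $W$ and contains all large multiples of $f_y$.

**Lemma 5.3** *Suppose that $w(y)\le\frac54w(z)$ for all $z\in Y$. If $v\in\mathcal C_y$, then $v^+=\Pi_wF(v)$ lies in $\mathcal C_y$, and $v^+(y)\ge(\bar\alpha t/4)\,v(y)$.*

**Proof:** The space $W$ is invariant under translations. Its Euclidean projection matrix therefore has constant diagonal, equal to $\dim W/q^2\le1/5$. By the Cauchy–Schwarz inequality, $\|h\|_\infty^2\le\|h\|_2^2/5$ on $W$. Lemma 5.2 with $\kappa=5/4$ gives $\|\Pi_we_y\|_\infty\le1/4$. It follows from (4) that
$$
(\Pi_wu_y)(y)\ge\frac{3t+5}{12},\qquad(\Pi_wu_y)(z)\le\frac{t+7}{12}\quad(z\ne y).
$$

Put $c=v(y)$. For $x\ne y$ and every $z$, we have $u_x(z)v(x)\le c/3\le u_y(z)c$. Thus $Gv=cu_y$. By (2), $v^+$ differs from $\bar\alpha c\,\Pi_wu_y$ by at most $\Lambda b<\bar\alpha c/36$ in each entry. Therefore
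$$
v^+(y)>\bar\alpha c\,\frac{9t+14}{36},\qquad v^+(z)<\bar\alpha c\,\frac{3t+22}{36}\quad(z\ne y).
$$
Since $t\ge10$ and $\bar\alpha t>4$, both conclusions follow. **q.e.d.**

**Proof of Theorem 5.1:** For a stationary rule, the vectors $w^j$ of Lemma 5.1 all equal one vector $w$. Let $y$ minimize $w$ on layer $L$. Take $J_0$ to lie in $\mathcal C_y$ on that layer and to vanish elsewhere. Lemmas 5.1 and 5.3 give geometric divergence.

For the second assertion, (4) shows that for $v\in W$,
$$
p(0)v=\frac1{3q^2}\Big(\sum_xv(x)(\mathbf 1+f_x)-(t-1)v\Big)\in W .
$$
Every projection fixes this vector, and its norm is at most $\frac23\|v\|_\infty$. By (2), there is $\eta_0>0$ such that
$$
\|\Pi_{\hat w}F(v)\|_\infty\le\tfrac23\|v\|_\infty+\Lambda\,o(\|v\|_\infty)\le\|v\|_\infty
$$
for all positive $\hat w$ and all $v\in W$ with $\|v\|_\infty\le\eta_0$.

Now allow $J_0$ to have arbitrary entries of magnitude less than $\eta\le\eta_0/\Lambda$ on layers $0,\ldots,L-1$. By (3), $\|v_k\|_\infty\le\Lambda\eta$ whenever $L+1$ does not divide $k$, whatever weights are used. For small $\eta$, the corresponding policies are uniformly close to $\bar\mu$. By continuity of the rule, every $w_{j(L+1)-1}$ then satisfies the hypothesis of Lemma 5.3. The iterates diverge geometrically from this open set of initial functions. **q.e.d.**

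# 6 Nonexistence of Stable Time-Varying Rules

The preceding argument relies on one state whose weight stays small. A time-varying rule can emphasize each state in turn. We overcome this by encoding an infinite sequence of light states in the initial function, as in the symbolic dynamics of Smale's horseshoe (Ref. [13]).

**Theorem 6.1** *There is an absolute constant $K_0$ with the following property. If $K\ge K_0$ and $K\alpha^{2L+2}\ge(L+1)(\ln K)^{10}$, then there is a problem with zero rewards and at most $K$ basis functions on which every rule with memory $L$ diverges geometrically from some $J_0$.*

Let $d$ be the largest integer with $(L+1)(d+1)2^d\le K$. Put
$$
Z=\{0,1\}^d,\qquad n=2^d,\qquad s=\lfloor n/d^5\rfloor,\qquad t=\sqrt{s/(8d)} .
$$
Maximality of $d$ gives $2(d+2)n\bar\alpha^2>(\ln K)^{10}$. Hence $d\to\infty$ as $K\to\infty$. Since $\ln K\ge d\ln2$, it also gives $n\bar\alpha^2=\Omega(d^9)$, and so
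$$
\bar\alpha t/d\to\infty. \tag{5}
$$
All limits and implied constants in this section are uniform in $\alpha$, $L$, and $\delta$. We take $K$, and hence $d$, sufficiently large.

## 6.1 Construction

**Lemma 6.1** *There is a subspace $W_0\subset\Re^Z$ containing $\mathbf 1$ such that:*

*(a) for each $y$, some $f_y\in W_0$ has $f_y(y)=1$ and $|f_y(z)|\le1/t$ for $z\ne y$;*

*(b) for some $\theta=O(d^{-2})$, we have $\|h\|_\infty^2\le\theta\sum_{z\in A}h(z)^2$ whenever $h\in W_0$ and $|A|\ge n/(d+1)$.*

**Proof:** Draw independent standard Gaussian vectors $\psi(z)\in\Re^s$. Let $W_0$ consist of the functions $h(z)=r_0+\psi(z)'r$. Standard Gaussian tail bounds show that, except with probability at most $2ne^{-s/16}+2n^2e^{-2d}=o(1)$,
$$
s/2\le\|\psi(y)\|_2^2\le2s,\qquad|\psi(z)'\psi(y)|\le2\sqrt d\,\|\psi(y)\|_2
$$
for all $y$ and all $z\ne y$. Then (a) holds with $f_y(z)=\psi(z)'\psi(y)/\|\psi(y)\|_2^2$.

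For (b), normalize so that $r_0^2+\|r\|_2^2=1$. Then $\|h\|_\infty^2\le3s$. Put $\eta=1/(d+1)$. The Gaussian variable $r_0+\psi'r$ has either standard deviation at least $1/2$ or mean of magnitude at least $3/4$. In both cases its density on $[-1/4,1/4]$ is at most one. Thus
$$
\Pr\{|r_0+\psi'r|\le\eta/8\}\le\eta/4 .
$$

For a class of sets of VC dimension $D$, the expected supremum of the difference between empirical and true probabilities over $n$ independent samples is $O(\sqrt{D/n})$ (Ref. [14], Theorem 8.3.23). Slabs in $\Re^s$ are intersections of two half-spaces and have $D=O(s)$. Also $\sqrt{s/n}=o(\eta)$. So, with probability tending to one, every normalized $h$ has $|h(z)|\le\eta/8$ at no more than $\eta n/2$ points. Then $\sum_{z\in A}h(z)^2\ge\eta^3n/128$, and (b) holds with $\theta=384s/(\eta^3n)=O(d^{-2})$. **q.e.d.**

Let $Y=\{0,\ldots,d\}\times Z$, and let $W$ consist of the functions $v$ with $v(i,\cdot)\in W_0$ for each $i$. Projection onto $W$ acts separately on these $d+1$ copies of $Z$.

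Call $y\in Z$ *light for $w$* if, in every copy $i$, at least $n/(d+1)$ points $z$ satisfy $w(i,z)\ge w(i,y)$. In a given copy, fewer than $n/(d+1)$ points fail this test, since all of them are at least as heavy as the lightest one that fails. A light point therefore exists. By Lemmas 5.2 and 6.1, if $y$ is light, the projection of $e_y$ in each copy has supremum norm $O(d^{-2})$.

Put $u_y=t(f_y-e_y)$, so that $\|u_y\|_\infty\le1$. Define $\sigma(y)\in\{-1,1\}^d$ by $\sigma_i(y)=2y_i-1$. For $y,\bar y\in Z$, define the linear forms
$$
\begin{aligned}
\Gamma^{y\bar y}(v)&=v(0,y)+\sum_{i=1}^d\bar y_i\,v(i,y),\\
\ell_0^{y\bar y}(v)&=v(0,y),\\
\ell_i^{y\bar y}(v)&=4\big(v(i,y)-\sigma_i(\bar y)\,v(0,y)\big),\qquad1\le i\le d .
\end{aligned}
$$
The actions are the pairs $(y,\bar y)$, and
$$
(Gv)(i,z)=\frac1{400(d+1)}\max_{y,\bar y}\Big\{200\,\Gamma^{y\bar y}(v)+\big(1+u_{\bar y}(z)\big)\ell_i^{y\bar y}(v)\Big\}. \tag{6}
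$$
Each form in braces has nonnegative coefficients, with sum at most $200(d+1)+16$. So (6) defines a delayed problem, and $\dim V\le(L+1)(d+1)n\le K$. Let $F$, $b$, and $\Lambda$ be as in Section 5.1.

## 6.2 Main Analysis

For $y\in Z$, $c>0$, $\beta\in\Re^{d+1}$, $\rho\in\Re^Y$, and $\xi\in\Re^d$, define $X=X_y(c,\beta,\rho,\xi)\in\Re^Y$ by
$$
X(i,\cdot)=c\big(\beta_i\mathbf 1+\xi_iu_y+\rho(i,\cdot)\big),\qquad 0\le i\le d,
$$
with the convention $\xi_0=1$. Call $(c,\beta,\rho)$ *admissible* if $c\ge\Lambda b$, $\|\beta\|_\infty\le d^2$, and $\|\rho\|_\infty\le1/\Lambda$.

The next lemma shows that the signs of $\xi$ select the next point $\bar y$, while the remainder of $\xi$ is magnified.

**Lemma 6.2** *Let $y$ be light for $w$, and let $\bar y\in Z$. Suppose that $(c,\beta,\rho)$ is admissible and $\|\xi-\sigma(\bar y)\|_\infty\le1/2$. Then $v=\Pi_wX_y(c,\beta,\rho,\xi)$ satisfies $v(0,y)\ge ct/2$ and*
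$$
F(v)=X_{\bar y}(c^+,\beta^+,\rho^+,\xi^+),
$$
*where $(c^+,\beta^+,\rho^+)$ is admissible, $c^+\ge2c$, and*
$$
\xi^+=4\big(\xi-\sigma(\bar y)+\gamma\big),\qquad\|\gamma\|_\infty\le1/8 .
$$
*The quantities $c^+,\beta^+,\rho^+,\gamma$ are continuous functions of $(c,\beta,\rho,\xi)$.*

**Proof:** Let $\Pi^i$ be the projection in copy $i$. Since $f_y\in W_0$, we have $\Pi^iu_y=te_y+u_y-t\Pi^ie_y$. As $|\xi_i|\le3/2$, it follows that
$$
v(i,\cdot)=ct\,(\xi_ie_y+\zeta_i),\qquad
\|\zeta_i\|_\infty\le\frac{d^2+5/2}{t}+\frac32\|\Pi^ie_y\|_\infty=O(d^{-2}). \tag{7}
$$
In particular, $v(0,y)\ge ct/2$.

We next identify the maximizing action in (6). By (7), for any $x,\hat y\in Z$,
$$
\frac{\Gamma^{x\hat y}(v)}{ct}=
\begin{cases}
1+\sum_{i=1}^d\hat y_i\xi_i+O(1/d),&x=y,\\
O(1/d),&x\ne y .
\end{cases}
$$
We have $\xi_i\ge1/2$ when $\bar y_i=1$, and $\xi_i\le-1/2$ when $\bar y_i=0$. Hence $(y,\bar y)$ maximizes $\Gamma$ by a margin of at least $ct/3$. Also $\|v\|_\infty\le2ct$, so the second term in the braces of (6) has magnitude at most $32ct$ for every action. Since $200/3>64$, the action $(y,\bar y)$ attains the maximum at every $(i,z)$.

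Write $\Gamma$ and $\ell_i$ for the values of the forms at this action. The required expression for $F(v)$ holds with
$$
c^+=\frac{\bar\alpha\,\ell_0}{400(d+1)},\qquad
\beta_i^+=\frac{200\,\Gamma+\ell_i}{\ell_0},\qquad
\xi_i^+=\frac{\ell_i}{\ell_0},\qquad
\rho^+=\frac{F(v)-\bar\alpha Gv}{c^+}.
$$
These are continuous functions of the parameters. Since $\ell_0\ge ct/2$, (5) gives $c^+\ge2c$. Further, $\|\beta^+\|_\infty=O(d)\le d^2$, and (2) gives $\|\rho^+\|_\infty\le b/c^+\le1/\Lambda$. Finally, $\gamma_i=v(i,y)/v(0,y)-\xi_i=O(d^{-2})$ by (7). **q.e.d.**

**Proof of Theorem 6.1:** Given a rule, let $w^1,w^2,\ldots$ be the vectors of Lemma 5.1. They do not depend on the initial function. Let $w^0$ be uniform, and choose a point $y^j$ that is light for $w^j$, for each $j\ge0$.

Let $\Xi$ be the set of sequences $(\xi^j)_{j\ge0}$ in $\Re^d$ with $\|\xi^j-\sigma(y^{j+1})\|_\infty\le1/2$ for all $j$. It is convex and compact in the product topology.

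Given such a sequence, start from $(c^0,\beta^0,\rho^0)=(\Lambda b,0,0)$. At stage $j$, apply Lemma 6.2 with $w=w^j$, $y=y^j$, $\bar y=y^{j+1}$, and parameters $(c^j,\beta^j,\rho^j,\xi^j)$. This defines an admissible triple $(c^{j+1},\beta^{j+1},\rho^{j+1})$ and a vector $\gamma^j$. Set
$$
\hat\xi^j=\sigma(y^{j+1})-\gamma^j+\tfrac14\xi^{j+1}.
$$
Then $\|\hat\xi^j-\sigma(y^{j+1})\|_\infty\le1/8+3/8=1/2$. Each $\hat\xi^j$ depends continuously on finitely many terms of the given sequence. We have thus defined a continuous map of $\Xi$ into itself, and the Schauder–Tychonoff theorem gives a fixed point.

At this fixed point, $\xi^{j+1}=4(\xi^j-\sigma(y^{j+1})+\gamma^j)$, which is the value $\xi^+$ of Lemma 6.2. The functions
$$
v^j=\Pi_{w^j}X_{y^j}(c^j,\beta^j,\rho^j,\xi^j)\in W
$$
therefore satisfy $v^{j+1}=\Pi_{w^{j+1}}F(v^j)$ and $\|v^j\|_\infty\ge2^{j-1}c^0t$. Let $J_0$ equal $v^0$ on layer $L$ and zero elsewhere. By Lemma 5.1, $J_{j(L+1)}$ equals $v^j$ on that layer. **q.e.d.**

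# 7 Memory and the Critical Discount Factor

Comparing the upper and lower bounds gives two conclusions.

**Corollary 7.1** *Consider stationary rules on problems with at most $K$ basis functions. With memory one, a stable rule always exists if $\alpha\le\frac12K^{-1/4}$, and need not exist if $\alpha\ge12K^{-1/4}$. With memory zero, a stable rule always exists if $\alpha<K^{-1/2}$, and need not exist if $\alpha\ge100K^{-1/2}$.*

**Proof:** Apply Theorems 4.2 and 5.1 with $L=1$, and Theorems 4.1 and 5.1 with $L=0$. In the latter case, the rule constructed for Theorem 4.1 is constant. **q.e.d.**

**Corollary 7.2** *Let $L^*(K,\alpha)$ be the least $L$ such that every problem with discount factor $\alpha$ and at most $K$ basis functions has a stable, possibly time-varying, rule with memory $L$. For fixed $\alpha$, as $K\to\infty$,*
$$
\frac{\ln K}{2\ln(1/\alpha)}-O(\ln\ln K)\ \le\ L^*(K,\alpha)\ \le\ \frac{\ln K}{2\ln(1/\alpha)} .
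$$

**Proof:** Theorem 4.1 applies with $L=\lfloor\ln K/(2\ln(1/\alpha))\rfloor$. For $K\ge K_0$, Theorem 6.1 forces $K\alpha^{2L^*+2}<(L^*+1)(\ln K)^{10}$. Take logarithms and use $L^*=O(\ln K)$. **q.e.d.**

The lower bounds depend on the rule observing the iterates only through their policies. If the weights may use $J_k$ itself, Lemma 4.2 applied to the single column $T_\delta J_k$, with $\epsilon<1-\alpha^2$, gives bounded iterates for every $\alpha$. The upper bounds assert boundedness and, in Theorem 4.2, a fixed point. They do not assert convergence or accuracy.

Two questions are left open:

1. Can the rule of Theorem 4.1 be made stationary when $L\ge2$, with comparable memory?
2. How much memory is needed if each iteration moves only part of the way toward the projected update?
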